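\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{re}[theorem]{Remark}
\newtheorem{no}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent{\tt Step #1}.\quad}

\begin{document}
\title{Gelfand and Kolmogorov numbers of Sobolev embeddings\\
with arbitrary admissible weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We determine, up to constant factors, the Gelfand and Kolmogorov numbers of compact embeddings of weighted Besov and Triebel--Lizorkin spaces for every admissible weight, outside an explicit set of exponents. The answer is a formula in the decreasing rearrangement of the reciprocal weight. For polynomial weights in the limiting case it gives exact orders, which contain powers of $\log\log n$ at certain critical values. We also find the exact order in a part of the excluded set, where the formula fails by the factor $(\log\log n)^{1/2}$.

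\section{Introduction}

The degree of compactness of the embedding
\begin{equation}\label{emb}
A^{s_1}_{p_1,q_1}(\R^d,w)\hookrightarrow A^{s_2}_{p_2,q_2}(\R^d),\qquad A\in\{B,F\},
\end{equation}
results from a competition between the growth of the weight $w$ and the number
\[
\delta=s_1-s_2-d\Big(\frac1{p_1}-\frac1{p_2}\Big).
\]
For $w_\alpha(x)=(1+|x|^2)^{\alpha/2}$ the approximation numbers were studied by Skrzypczak \cite{Sk}. Zhang and Fang \cite{ZF} showed that the Gelfand and Kolmogorov numbers behave like a power of $n$ if $\delta\ne\alpha$ and $\min(\alpha,\delta)$ avoids one critical value. Endpoint and quasi-Banach cases were added in \cite{ZFH}. The paper \cite{ZF2} treats essentially radial weights whose growth indices stay on one side of $\delta$ and of the critical value, and \cite{GS} treats logarithmic weights. The orders in \cite{ZF,ZFH,ZF2} do not involve $q_1$ and $q_2$. For entropy numbers it is known that this changes when $\delta=\alpha$, see \cite{HT,KLSS}.

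For a general weight many frequency levels contribute at once, and one meets widths in mixed norms. Vasil'eva \cite{Va13} estimated the widths of mixed-norm balls for target exponents in $[2,\infty)$ and applied them to weights with a singularity at the origin. Her results on mixed smoothness \cite{Va26} contain logarithmic exponents of the same shape as those of Theorem \ref{pol} below, for parameters in general position. Malykhin and Ryutin \cite{MR25} described when a mixed-norm ball is rigid, that is, poorly approximated by subspaces of proportional dimension. They discovered a non-rigid range with target exponents at most $2$. For critical smoothness on bounded domains see Malykhin \cite{Ma20} and, for approximation numbers, Guo \cite{Guo}.

Here we drop all assumptions of symmetry, of regular growth, and of separation between the weight and $\delta$. We obtain one formula, sharp up to constants, for all admissible weights. For Kolmogorov numbers of Besov embeddings with $p_2<\infty$ it covers, among others, all cases with $p_2<p_1$ and all cases with $p_2,q_2\ge2$. In the $F$-case it covers all $q_1,q_2$ and omits at most one value of $\delta$.

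As in \cite{KLSS,Sk,ZF}, wavelets reduce the problem to a diagonal operator. Our lower bound then attaches to \emph{any} approximating subspace a diagonal image of an $\ell_r$-ball, from which a decomposition of the operator is read off. It combines the series representation of stable vectors \cite{LWZ}, a count of sign patterns, and a minimax argument in the style of Maurey's factorization theorems. Lower bounds through random signs go back to Gluskin \cite{Gl}; the closest results are those of \cite{Ma24,MR24} on unconditional random vectors. The upper bound uses the theorem of Pajor and Tomczak-Jaegermann \cite{PT} when $p_2\ge2$. When $p_2<2$ it uses subspaces generated by partitions, an idea from \cite{MR25}. To make this sharp we let each coordinate choose among several random partitions, as in load balancing \cite{ABKU}.

\begin{re}
Multiplication by an admissible weight is an isomorphism between the weighted and unweighted spaces. A pair of weights $w_1,w_2$ is therefore covered by taking $w=w_1/w_2$.
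\end{re}

\begin{no}
We write $u\ls v$ if $u\le Cv$, and $u\sim v$ if $u\ls v\ls u$. Constants depend only on the fixed parameters and, in statements about a given weight, on that weight. Further, $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$, $1/p+1/p'=1$, and $B_Z$ is the unit ball of $Z$. An \emph{array} is a family $\lambda=(\lambda_{j,k})_{j\ge0,k\ge1}$ with rows $\lambda_j$. We put $\|\lambda|\ell_q(\ell_p)\|=\|(\|\lambda_j\|_p)_j\|_q$, and $D_\lambda$ denotes multiplication by $\lambda$.
\end{no}

\begin{definition}
For a bounded operator $T:X\to Y$ between Banach spaces, the $n$th Kolmogorov and Gelfand numbers are
\[
d_n(T)=\inf_{\dim L<n}\ \sup_{x\in B_X}{\rm dist}(Tx,L),\qquad
c_n(T)=\inf_{{\rm codim}\,M<n}\|T|_M\|,
\]
where $L\subset Y$ and $M\subset X$ are closed subspaces.
\end{definition}

Both sequences satisfy $s_{m+n-1}(S+T)\le s_m(S)+s_n(T)$ and $s_n(RTS)\le\|R\|s_n(T)\|S\|$. Moreover $c_n(T)=d_n(T^*)$, see \cite{Pie}.

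Section 2 states the results, of which Theorems \ref{kn} and \ref{gn} are the central ones. Section 3 contains the estimates for sequence spaces, and Section 4 derives the theorems from them.

\section{Main results}

For the unweighted spaces we refer to \cite{Tr}. Throughout, $1\le p_1,p_2,q_1,q_2\le\infty$, with $p_1,p_2<\infty$ in the $F$-case.

\begin{definition}
A positive function $w\in C^\infty(\R^d)$ is \emph{admissible} if $|D^\gamma w|\le c_\gamma w$ for all $\gamma$, and $w(x)\le c\,w(y)(1+|x-y|)^\beta$ for some $c,\beta$ and all $x,y$. The space $A^s_{p,q}(\R^d,w)$ is normed by $\|wf|A^s_{p,q}(\R^d)\|$.
\end{definition}

Let $1/p^*=(1/p_2-1/p_1)_+$. We always assume
\begin{equation}\label{comp}
\delta>d/p^*,\qquad (1/w(m))_{m\in\mathbb Z^d}\in\ell_{p^*}\quad(c_0\text{ if }p^*=\infty).
\end{equation}
For Besov spaces this is the condition for compactness of \eqref{emb}, cf.\ \cite{KLSS}. Let $\tau_1\ge\tau_2\ge\dots$ be the rearrangement of $(1/w(m))_m$, and put
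\begin{equation}\label{sigma}
\sigma_{j,k}=2^{-j\delta}\,\tau_{\lceil 2^{-jd}k\rceil},\qquad j\ge0,\ k\ge1 .
\end{equation}

Let $r=p_2$ if $p_2<\min(p_1,2)$, and $r=2$ otherwise. Define
\[
\vartheta(u,v)=\min\Big\{1,\frac{1/u-1/v}{1/r-1/v}\Big\}\ \text{ if }v>\max(u,r),\qquad \vartheta(u,v)=0\ \text{ otherwise}.
\]
Set $\theta_p=\vartheta(p_1,p_2)$, $\theta_q=\vartheta(q_1,q_2)$ and $\Theta=\{0,\theta_p,\theta_q\}$. For $\theta\ge0$ let
\begin{align*}
a(\theta)&=\Big(\frac1{p_2}-\frac1{p_1}\Big)_++\frac\theta r-\min(\theta,\theta_p)\Big(\frac1r-\frac1{p_2}\Big),\\
b(\theta)&=\Big(\frac1{q_2}-\frac1{q_1}\Big)_++\frac\theta r-\min(\theta,\theta_q)\Big(\frac1r-\frac1{q_2}\Big).
\end{align*}

\begin{definition}
For $\theta\in\Theta$ put $\|\lambda\|_{(\theta)}=\|\lambda|\ell_{1/b(\theta)}(\ell_{1/a(\theta)})\|$, with one exception: if $r<q_1<q_2$ and $\theta=\theta_q$, use the Lorentz-type expression
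\begin{equation}\label{lor}
\|\lambda\|_{(\theta)}=\big\|\big(k^{a(\theta)-\theta/p_2}\lambda_{j,k}\big)\,\big|\,\ell_{q_2/\theta}(\ell_{p_2/\theta})\big\|.
\end{equation}
For an array $\lambda\ge0$ let
\[
\Phi_n(\lambda)=\Phi_n(\lambda;p_1,q_1,p_2,q_2)=\inf\sum_{\theta\in\Theta}n^{-\theta/r}\|\lambda^\theta\|_{(\theta)} .
\]
The infimum runs over all families of arrays $\lambda^\theta\ge0$, indexed by $\theta\in\Theta$, such that $\lambda\le\sum_\theta\lambda^\theta$ at all but at most $n$ indices.
\end{definition}

\begin{theorem}\label{kn}
Let $w$ be admissible, let \eqref{comp} hold, and let $p_2<\infty$. Write $d_n$ for the Kolmogorov numbers of \eqref{emb}.
\begin{enumerate}
\item[\rm(i)] Let $A=B$, and suppose that neither of the following holds:

{\rm(E1)}\quad $p_1\le p_2<2$ and $q_2>\max(2,q_1)$;

{\rm(E2)}\quad $p_1<p_2$ and $q_2<\min(2,p_2,q_1)$.

Then $d_n\sim\Phi_n(\sigma;p_1,q_1,p_2,q_2)$.
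\item[\rm(ii)] Let $A=F$ and $\delta\ne d\theta_p/p_2$. Then $d_n\sim\Phi_n(\sigma;p_1,p_1,p_2,p_2)$ for all $q_1,q_2$.
\end{enumerate}
\end{theorem}

\begin{re}
Let $(\sigma_k^*)$ be the decreasing rearrangement of the whole array $\sigma$. If $p_2\le\max(p_1,2)$, part (ii) says that $d_n\sim\|(\sigma^*_k)_{k>n}\|_{p^*}$. Otherwise it says, with $\theta=\theta_p$, that
\[
d_n\sim\inf_{N\ge n}\Big\{\sigma^*_{N+1}+n^{-\theta/2}\Big(\sum_{n<k\le N}(\sigma_k^*)^{p_2/\theta}\Big)^{\theta/p_2}\Big\}.
\]
\end{re}

\begin{theorem}\label{gn}
Let $w$ be admissible, let \eqref{comp} hold, and let $p_1>1$. Write $c_n$ for the Gelfand numbers of \eqref{emb}, and compute $r,\Theta,a,b$ for the quadruple $(p_2',q_2',p_1',q_1')$.
\begin{enumerate}
\item[\rm(i)] Let $A=B$, and suppose that neither of the following holds:

{\rm(E1$'$)}\quad $2<p_1\le p_2$ and $q_1<\min(2,q_2)$;

{\rm(E2$'$)}\quad $p_1<p_2$ and $q_1>\max(2,p_1,q_2)$.

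Then $c_n\sim\Phi_n(\sigma;p_2',q_2',p_1',q_1')$.
\item[\rm(ii)] Let $A=F$ and $\delta\ne d\theta_p/p_1'$. Then $c_n\sim\Phi_n(\sigma;p_2',p_2',p_1',p_1')$ for all $q_1,q_2$.
\end{enumerate}
\end{theorem}

We next evaluate the formula in the limiting case left open in \cite{ZF}.

\begin{theorem}\label{pol}
In Theorem \ref{kn}{\rm(i)} let $w=w_\alpha$ and $\delta=\alpha$. Let $\theta>0$ be the solution of $a(\theta)=\alpha/d$. Then, for $n\ge3$,
\[
d_n\sim n^{-\theta/r}(\log n)^{b(\theta)}\Lambda_n,
\]
where
\begin{enumerate}
\item[\rm(i)] $\Lambda_n=1$ if $\theta\notin\{\theta_p,\theta_q\}$,
\item[\rm(ii)] $\Lambda_n=(\log n)^{\alpha/d}$ if $\theta=\theta_p$,
\item[\rm(iii)] $\Lambda_n=(\log\log n)^{\alpha/d}$ if $\theta=\theta_q\ne\theta_p$ and $q_1\le r$,
\item[\rm(iv)] $\Lambda_n=(\log\log n)^{\theta/p_2}$ if $\theta=\theta_q\ne\theta_p$ and $q_1>r$.
\end{enumerate}
\end{theorem}

For example, $B^{d/2}_{2,1}(\R^d,w_{d/2})\hookrightarrow B^0_{2,\infty}(\R^d)$ has $d_n\sim n^{-1/2}(\log\log n)^{1/2}$. The last theorem concerns a part of the range (E1).

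\begin{theorem}\label{exc}
Let $A=B$, $w=w_\alpha$, $\delta=\alpha>d/2$ and $p_1\le p_2<2=q_1<q_2<\infty$. Then, for $n\ge3$,
\[
d_n\sim n^{-\alpha/d}(\log n)^{\alpha/d+1/q_2-1/2}(\log\log n)^{1/2}\sim\Phi_n(\sigma)(\log\log n)^{1/2}.
\]
\end{theorem}

Theorems \ref{pol} and \ref{exc} hold for Gelfand numbers after the substitution made in Theorem \ref{gn}.

\begin{re}
By Theorem \ref{exc}, the exclusion of (E1) cannot simply be deleted. We do not determine $d_n$ for general weights in (E1) or (E2), for $p_2=\infty$, in the $F$-case with $\delta=d\theta_p/p_2$, or between spaces of different types.
\end{re}

\section{Sequence spaces and Kolmogorov numbers}

Put $X=\ell_{q_1}(\ell_{p_1})$ and $Y=\ell_{q_2}(\ell_{p_2})$. Diagonal operators act from $X$ to $Y$ unless stated otherwise. H\"older's inequality gives $\|D_\lambda\|\le\|\lambda\|_{(0)}$.

\subsection{Discretization of function spaces}

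Let $\{\psi_{i,j,\nu}\}$ be an orthonormal basis of sufficiently smooth Daubechies wavelets, attached to the cubes $Q_{j,\nu}=2^{-j}(\nu+[0,1)^d)$. The index $i$ takes $2^d$ values for $j=0$ and $2^d-1$ values for $j\ge1$.

\begin{prop}[\cite{HT}]\label{wav}
For admissible $w$, the map
\[
f\mapsto x_{i,j,\nu}=2^{j(s+d/2-d/p)}w(2^{-j}\nu)\langle f,\psi_{i,j,\nu}\rangle
\]
is an isomorphism of $B^s_{p,q}(\R^d,w)$ onto $\ell_q(\ell_p)$, with outer sum over $j$. It is also an isomorphism of $F^s_{p,q}(\R^d,w)$ onto the space $f_{p,q}$ with norm
$\|(\sum|2^{jd/p}x_{i,j,\nu}|^q\one_{Q_{j,\nu}})^{1/q}\|_{L_p}$.
\end{prop}

For $m\in\mathbb Z^d$, the \emph{cell} $(j,m)$ consists of the indices $(i,j,\nu)$ with $Q_{j,\nu}\subset Q_{0,m}$. It has between $2^{jd}$ and $2^{(j+1)d}$ elements, and $w(2^{-j}\nu)\sim w(m)$ on it. So \eqref{emb} is equivalent to the diagonal operator with entry $2^{-j\delta}/w(m)$ on the cell $(j,m)$. Its $j$th level contains $\sigma_j$ and is contained in $2^\delta\sigma_{j+1}$. Hence, in the $B$-case,
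\begin{equation}\label{disc}
d_n\sim d_n(D_\sigma),\qquad c_n\sim c_n(D_\sigma).
\end{equation}

For an array $\lambda$ write $\lambda^\flat=(\lambda_{j,3k})_{j,k}$.

\begin{lemma}\label{dbl}
We have $\Phi_n(\sigma)\sim\Phi_{2n}(\sigma)\gs n^{-C}$ and $\Phi_n(\sigma)\ls\Phi_n(\sigma^\flat)$. Moreover $\|\sigma\one_{\{j\ge J\}}\|_{(0)}\ls2^{-J(\delta-d/p^*)}$.
\end{lemma}

\begin{proof}
By \eqref{sigma}, $\sigma_{j,k}=2^\delta\sigma_{j+1,k'}$ for the $2^d$ integers $k'\in(2^d(k-1),2^dk]$. Take a decomposition of $\sigma$ with at most $2^dn$ exceptional indices. For all but $n$ pairs $(j,k)$ one of these $(j+1,k')$ is not exceptional. The arrays $(2^\delta\lambda^\theta_{j+1,k'})_{j,k}$ then show that $\Phi_n(\sigma)\ls\Phi_{2^dn}(\sigma)$. Since $\Phi_n(\sigma)$ is positive and nonincreasing, the first claim follows. The second follows from $\sigma_{j,k}\le4^\delta\sigma_{j+2,3k}$, and the third from $\|\sigma_j\|_{p^*}=2^{-j(\delta-d/p^*)}\|\tau\|_{p^*}$.
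\end{proof}

\subsection{Kolmogorov numbers of diagonal operators: upper estimates}

In this subsection and the next, $p_2<\infty$ and (E1), (E2) fail. If $\Theta\ne\{0\}$, then
\begin{equation}\label{alt}
\text{either}\quad r\le\min(p_2,q_2),\qquad\text{or}\quad q_1\le q_2<2=r<p_2\ \text{ and }\ \theta_q=0 .
\end{equation}
Indeed, $p_2<r$ would give $p_1\le p_2<2$, and then $\Theta=\{0\}$ because (E1) fails. If $q_2<r$, then $\theta_q=0$, so $\theta_p>0$, and $q_1\le q_2$ because (E2) fails.

Put
\[
\eta(\theta)=\frac{1-\theta}{p_2}+\frac\theta r-\frac1{p_1},\qquad
\zeta(\theta)=\frac{1-\theta}{q_2}+\frac\theta r-\frac1{q_1}.
\]
If $r\le\min(p_2,q_2)$ and $0\le\theta\le1$, the definitions give
\begin{equation}\label{ab}
a(\theta)=\theta/p_2+\eta(\theta)_+,\qquad b(\theta)=\theta/q_2+\zeta(\theta)_+ .
\end{equation}
In the situation of \eqref{lor} we have $0<\theta_q<1$ and $\zeta(\theta_q)=0$.

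\begin{lemma}[\cite{PT}]\label{pt}
For $T:\ell_2^N\to Z$ and a standard Gaussian vector $G$, we have $d_n(T)\ls n^{-1/2}\E\|TG\|$. In particular, $d_n({\rm id}:\ell_2^N\to\ell_v^N)\ls n^{-1/2}N^{1/v}$ for $2\le v<\infty$.
\end{lemma}

For complex lattices one applies this to real and imaginary parts. The next lemma replaces it when $r<2$. A subscript $l$ denotes restriction to the $l$th row of $\mathcal P=[J]^2$.

\begin{lemma}\label{hash}
Let $1\le r\le2$ and $r<p\le\infty$. Let $J\ge2$ and $R\ge J^{C}$, with $C=C(p,r)$ large, and let $\omega:\mathcal P\to(0,\infty)$. There is a subspace $L\subset\mathbb C^{\mathcal P\times[R]}$ with $\dim L\ls JR$ and the following property. Suppose that $\xi$ is supported in $I\times[R]$, where $|I|\le J$, and that the means $\bar\xi_P=R^{-1/p}\|\xi_{P,\cdot}\|_p$ satisfy $\sum_P\bar\xi_P^{\,r}\le J$. Then some $y\in L$ satisfies
\[
\|(\omega\xi-y)_l\|_r\ls R^{1/r}\|\omega_l\|_r\qquad\text{for all }l\in[J].
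\]
\end{lemma}

\begin{proof}
Fix an integer $H$ with $r/p+1/H\le1$. For $\nu\in[R]$ and $t\in[H]$ take independent, uniformly random maps $\mathcal P\to[J]$. Let $B_{\nu,t}(P)$ be the fibre containing $P$. The vectors $\omega\one_{B_{\nu,t}(P)\times\{\nu\}}$ span a space $L$ of dimension at most $HJR$.

For $P\in I$, $|I|\le J$ and $B=B_{\nu,t}(P)$ put
\[
\Gamma_{\nu,t}(I,P,l)=J\,|B\cap I|\,\|(\omega\one_{B\setminus\{P\}})_l\|_r^r\big/\|\omega_l\|_r^r .
\]
Then $0\le\Gamma\le J^2$ and $\E\Gamma\le2+|I|/J\le3$. By Hoeffding's inequality,
\begin{equation}\label{hoef}
\frac1R\sum_{\nu}\prod_{t=1}^H\Gamma_{\nu,t}(I,P,l_t)\le4^H\qquad\text{for all }I,P,l_1,\dots,l_H,
\end{equation}
except with probability at most $2^{J^2}J^{H+2}\exp(-2RJ^{-4H})<1$. Fix maps satisfying \eqref{hoef}.

Each choice of numbers $t(P,\nu)\in[H]$ gives a vector
\[
y=\sum_{P,\nu}\xi_{P,\nu}\,\omega\one_{B_{\nu,t(P,\nu)}(P)\times\{\nu\}}\in L .
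\]
The entry of $y-\omega\xi$ at $(P',\nu)$ is $\omega_{P'}$ times the sum of $\xi_{P,\nu}$ over those $P\ne P'$ whose chosen fibre contains $P'$. Group this sum by $t$ and apply H\"older's inequality twice. As $r-1\le1$, we get
\[
E_l(y):=\frac{\|(\omega\xi-y)_l\|_r^r}{R\|\omega_l\|_r^r}\le\frac H{JR}\sum_{P\in I}\sum_\nu|\xi_{P,\nu}|^r\,\Gamma_{\nu,t(P,\nu)}(I,P,l).
\]
Given a probability vector $\pi$ on $[J]$, let $t(P,\nu)$ minimize $\sum_l\pi_l\Gamma_{\nu,t}(I,P,l)$. The minimum is at most the geometric mean over $t$. H\"older's inequality in $\nu$ and \eqref{hoef} therefore give
\[
\sum_l\pi_lE_l(y)\le\frac{4H}J\sum_P\bar\xi_P^{\,r}\le4H.
\]
Each $E_l$ is convex. By the minimax theorem, some convex combination of the finitely many vectors $y$ has $\max_lE_l\le4H$.
\end{proof}

\begin{prop}\label{up}
There are constants $C,C_0$ such that
\[
d_{Cn}(D_\lambda)\ls n^{-\theta/r}\|\lambda\|_{(\theta)}
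\]
whenever $\theta\in\Theta$, $\lambda\ge0$ has at most $J$ nonzero rows, and $n\ge J^{C_0}$.
\end{prop}

\begin{proof}
Only $\theta>0$ needs proof. Rearranging the rows in decreasing order does not increase $\|\lambda\|_{(\theta)}$. So let the rows be nonincreasing, let $\|\lambda\|_{(\theta)}\le n^{\theta/r}$, and put $R=\lceil n/J\rceil$. In Steps 1--3 we assume the first alternative of \eqref{alt}.

\step1 \emph{There is $\omega\ge0$, supported in the same rows, with $\|\omega\|_Y\ls1$ and such that every $x\in B_X$ satisfies}
\begin{equation}\label{incl}
|\lambda x|\ls f+n^{1/r}\omega h\qquad\text{\emph{for some nonnegative }}f\in B_Y,\ h\in B_{\ell_r}.
\end{equation}
Suppose first that $\|\cdot\|_{(\theta)}$ is an unweighted mixed norm. By \eqref{ab} we can factor $\lambda=(n^{1/r}\omega)^\theta\phi$, with $\omega\in B_Y$ and $\phi$ in the unit ball of $\ell_{1/\zeta(\theta)_+}(\ell_{1/\eta(\theta)_+})$. By H\"older's inequality, $\phi x$ lies in the unit ball of the mixed space with reciprocal exponents $(1-\theta)/q_2+\theta/r$ and $(1-\theta)/p_2+\theta/r$. Hence $|\phi x|=f^{1-\theta}h^\theta$ with $f\in B_Y$, $h\in B_{\ell_r}$, and \eqref{incl} follows from Young's inequality.

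It remains to treat \eqref{lor} with $\eta(\theta)>0$. For $g\ge0$ and $2^g\le k<2^{g+1}$ put
\[
\Omega_{j,g}=n^{-1/r}\sum_{i\ge0}2^{-|g-i|/(2r)}\big(2^{ia(\theta)}\lambda_{j,2^i}\big)^{1/\theta},\qquad\omega_{j,k}=2^{-g/p_2}\Omega_{j,g}.
\]
Monotonicity of the rows gives $\|\omega\|_Y\ls1$ and $\lambda_{j,k}\le(n^{1/r}\omega_{j,k})^\theta2^{-g\eta(\theta)}$. Let $y_j=\|x_j\|_{p_1}^{q_1}$, and consider a row with $\lambda_jx_j\ne0$. The numbers
\[
\rho_g=n^{1/r}\Omega_{j,g}2^{-g/r}y_j^{1/r-1/q_2}
\]
satisfy $\rho_{g+1}\le2^{-1/(2r)}\rho_g$. Fix $\eps>0$ such that both values $t=\theta\pm\eps$ lie in $(0,1)$ and have $\eta(t)>0$. On the $g$th dyadic block, H\"older's inequality gives $2^{-g\eta(t)}|x_j|=y_j^{1/q_1}f_g^{1-t}h_g^t$ with $\|f_g\|_{p_2},\|h_g\|_r\le1$. Since $\zeta(\theta)=0$, on this block
\[
|\lambda_jx_j|\le\rho_g^{\theta-t}\big(y_j^{1/q_2}f_g\big)^{1-t}\big(n^{1/r}\omega_jy_j^{1/r}h_g\big)^t .
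\]
Choose $t$ so that $\rho_g^{\theta-t}=\min(\rho_g,1/\rho_g)^\eps$. These factors have a bounded sum over $g$, and $\sum_jy_j\le1$. So \eqref{incl} follows again.

\step2 \emph{The case $r=2$.} By \eqref{incl} it suffices to show $d_{Cn}(D_\omega:\ell_2\to Y)\ls n^{-1/2}$. As $p_2<\infty$, we may take $\omega$ finitely supported. Delete the $R$ largest entries of each row, at most $2n$ in all. The remainder satisfies $\|\omega_j'\|_\infty\le R^{-1/p_2}\|\omega_j\|_{p_2}$. Since $p_2\ge2$, Gaussian concentration gives
\[
\E\max_j\frac{\|\omega'_jG_j\|_{p_2}}{\|\omega_j\|_{p_2}}\ls1+R^{-1/p_2}\sqrt{\log2J}\ls1 .
\]
Thus $\E\|\omega'G\|_Y\ls1$, and Lemma \ref{pt} applies.

\step3 \emph{The case $r=p_2<\min(p_1,2)$.} The part $k\le R$ has rank at most $2n$. Let $N_j$ be the inner quasi-norm of $\lambda_j$ in $\|\lambda\|_{(\theta)}$, so that $\lambda_{j,k}\ls N_jk^{-a(\theta)}$. Here $a(\theta)=a(0)+\theta/r$ and $b(\theta)\ge b(0)$. Hence
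\[
\|\lambda\one_{\{k>n\}}\|_{(0)}\ls n^{-\theta/r}\|(N_j)\|_{1/b(0)}\le1 .
\]
There remains the part $R<k\le n$, which is empty if $J=1$. Majorize it by $\lambda_{j,gR}$ on $(gR,(g+1)R]$ and shift it left by $R$. The result is at most $\lambda$. So we may assume that $\lambda$ lives on $J^2$ pieces $P$ of length $R$, with $J$ pieces in each row, and is constant on each piece.

Take $\omega$ from Step 1, enlarged slightly to be positive. Let $z\in\lambda B_X$, and let $\bar z_P$ be its $p_1$-mean on $P$. The piecewise constant array $\bar z$ is also in $\lambda B_X$, so \eqref{incl} applies to it. Raise \eqref{incl} to the power $r/2$, average over $P$, and use the Cauchy--Schwarz inequality. This gives
\[
\bar z_P\ls\bar f_P+n^{1/r}\bar\omega_P\bar h_P,
\]
where the bars on the right denote $r$-means. Since $\sum_Pn\bar h_P^r\le n/R\le J$, the set $I=\{P:n\bar h_P^r>1\}$ has at most $J$ elements. Splitting $z$ proportionally on the pieces in $I$, we obtain $z=z'+\bar\omega\xi$, with $\xi$ supported on these pieces and with $p_1$-means
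\[
\bar z'_P\ls\bar f_P+\bar\omega_P,\qquad\bar\xi_P\ls n^{1/r}\bar h_P.
\]
Then $\|z'\|_Y\ls1$. Lemma \ref{hash} approximates $\bar\omega\xi$ with error $\ls\|\omega\|_Y$, from a subspace of dimension $\ls n$ which does not depend on $z$.

\step4 \emph{The second alternative of \eqref{alt}.} Now $b(\theta)=\theta/2$, so the numbers $n_j=\lceil\|\lambda_j\|_{1/a(\theta)}^{2/\theta}\rceil$ have sum at most $n+J$. Step 2, applied to one row with $q_i=p_i$, approximates row $j$ with dimension $\ls n_j$ and error $\ls1$. Since $q_1\le q_2$, the direct sum of these subspaces has error $\ls1$.
\end{proof}

\subsection{Kolmogorov numbers of diagonal operators: lower estimates}

The first lemma limits the total ratio of signal to output in a subspace of given dimension. It requires no symmetry between the coordinates.

\begin{lemma}\label{sign}
Let $1\le r\le2$ and let $L\subset\R^N$ be a subspace with $\dim L\le n$. Let $t$ be a random variable with finitely many values, and let $\chi$ be uniform on $\{\pm1\}^N$ and independent of $t$. Suppose that $y(t,\chi)\in L$ is odd in $\chi$, that $\xi(t)\in[0,\infty)^N$, and that
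\[
\E_\chi|y_i-\chi_i\xi_i|\le\xi_i/20\qquad\text{whenever }\xi_i(t)>0 .
\]
Then $U_i=\E\xi_i^r$ and $V_i=\E|y_i|^r$ satisfy $\sum_{U_i>0}U_i/V_i\le C_rn$.
\end{lemma}

\begin{proof}
Discard the coordinates with $U_i=0$, and note that $U_i\le2V_i$.

Let $r=2$. The functions $\chi_i\xi_i/\sqrt{U_i}$ are orthonormal, and the $i$th has inner product at least $\sqrt{U_i}/2$ with $y_i$. Its projection onto the span of $y_1,\dots,y_N$ thus has squared norm at least $U_i/(4V_i)$. This span has dimension at most $n$, so the squared norms sum to at most $n$.

Let $r<2$, and put $h_i=(KV_i)^{1/r}$ with $K=K(r)\ge2$ large. Choose $u_0>0$ with $u_0\xi_i(t)<h_i$ for all $i,t$. Consider the finite Poisson process of points $(u,t,\chi)$, $u>u_0$, with intensity $ru^{-r-1}du\otimes{\rm law}(t,\chi)$, and put
\[
y^*=\sum u\,y(t,\chi)\in L .
\]
Say that a point \emph{marks} $i$ if $u\xi_i(t)>h_i$. The number of such points is Poisson with mean $U_i/(KV_i)\le1$. So the set $I$ of coordinates marked exactly once satisfies
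\[
\E|I|\ge(eK)^{-1}\sum U_i/V_i.
\]
For $i\in I$ let $\chi_i^*$ be the $i$th sign of the marking point.

Let $Z_i$ be the contribution to $y^*_i$ of the points not marking $i$. It is independent of the marking points. The expected number of its terms of modulus greater than $h_i$ is at most $V_i/h_i^r=1/K$. The other terms are symmetric, and their sum has variance at most $\frac r{2-r}h_i^2/K$. Hence $\mathbb P(|Z_i|\ge h_i/2)\le1/10$ for large $K$. Given $i\in I$, Markov's inequality shows that the marking point has $\chi_i^*uy_i>h_i/2$ with probability at least $9/10$. Therefore, with ${\rm sgn}\,0=-1$,
\begin{equation}\label{corr}
\E\sum_{i\in I}\chi_i^*\,{\rm sgn}\,y_i^*\ge\tfrac35\,\E|I| .
\end{equation}

Now condition on all the pairs $(u,t)$. Then $I$ is fixed, and the $\chi_i^*$ are independent uniform signs, because they belong to different coordinates. The sets $\{i:y_i>0\}$, $y\in L$, form a class of VC dimension at most $n$. By the Sauer--Shelah lemma, the number $M$ of sign patterns of $L$ on $I$ satisfies
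\[
M\le\sum_{l\le n}\binom{|I|}l\le20^ne^{|I|/20}.
\]
The exponential moment bound with parameter $1/2$ shows that the expected maximal correlation of $\chi^*$ with $M$ patterns is at most $2\ln M+|I|/4$. So the left side of \eqref{corr} is at most $6n+\frac7{20}\E|I|$, and $\E|I|\le24n$.
\end{proof}

\begin{lemma}\label{loc}
Let $1\le u,v,r\le\infty$. For $j$ in a finite set, let $K_j$ be a subset of a vector space with two norms $|\cdot|_j'$ and $|\cdot|_j''$. Suppose that, for every subfamily of indices, all $y_j>0$ with $\sum y_j\le1$, and all $x_j\in y_j^{1/u}K_j$, there are splittings $x_j=x_j'+x_j''$ with
\[
\|(|x_j'|_j')\|_v\le1,\qquad\|(|x_j''|_j'')\|_r\le1.
\]
Then there are $\beta_j\in(0,1]$ with $\sum\beta_j\le2$ such that, for $\beta_j\le y\le1$, every $x\in y^{1/u}K_j$ has a splitting with $|x'|_j'\le8y^{1/v}$ and $|x''|_j''\le8y^{1/r}$.
\end{lemma}

\begin{proof}
Call $y\in(0,1]$ bad for $j$ if the conclusion fails for some $x\in y^{1/u}K_j$. Suppose that bad values $y_j$, for distinct $j$, have sum at least $1$. Passing to a subfamily, we may assume that the sum is at most $2$. The hypothesis, applied to $y_j/2$, splits the corresponding vectors with both norms at most $2$. By Chebyshev's inequality, the indices with $|x_j'|_j'>8y_j^{1/v}$ have $\sum y_j\le1/4$, and likewise for $x_j''$. So some index satisfies both bounds, a contradiction.

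Thus $1$ is never bad, and the suprema of the bad values (zero if there are none) have sum at most $1$. Increase them slightly, capping at $1$.
\end{proof}

\begin{prop}\label{low}
If $\lambda\ge0$ has nonincreasing rows and $D_\lambda$ is bounded, then $\Phi_{Cn}(\lambda^\flat)\ls d_n(D_\lambda)$.
\end{prop}

\begin{proof}
\step1 \emph{Reductions.} Steps 2--4 work for any $r\in[1,2]$ with $r\le\min(p_2,q_2)$, when $\Phi_n$ is formed with this $r$. We first reduce to that situation. Enlarging $p_2$ or $q_2$ does not increase $d_n$. In the second alternative of \eqref{alt}, replace $q_2$ by $2$; this leaves $\Phi_n$ unchanged.

If $\Theta=\{0\}$, then $\Phi_n$ depends only on $a(0)$ and $b(0)$. When $p_1\le p_2\le2$ and $q_1\le q_2\le2$, replace $p_2$ and $q_2$ by $2$. Otherwise replace $r$ by $\tilde r=\min(2,p_2,q_2)$. This keeps $\Theta=\{0\}$. Indeed, if $p_1<p_2$, then $p_2\le2$, and $q_2\ge p_2$ since (E2) fails; so $\tilde r=p_2$. If $q_1<q_2$, then $q_2\le r=\min(2,p_2)$; so $\tilde r=q_2$.

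Assume $d_n(D_\lambda)<1$. It suffices to prove $\Phi_{Cn}(\lambda^\flat)\ls1$ uniformly for the truncations to $j,k\le N$. A pointwise convergent subsequence of the decompositions and Fatou's lemma then give the general case. So the index set is finite from now on.

\step2 \emph{There are a set $S$ and an array $\omega>0$, with $|S|\ls n$ and $\|\omega\|_Y\ls1$, such that}
\begin{equation}\label{dom}
\one_{S^c}\lambda B_X\subset C\big(B_Y+n^{1/r}\omega B_{\ell_r}\big).
\end{equation}
Taking real parts, we find a real subspace $L$ of dimension at most $2n$ with the following property. For every nonnegative $x\in\lambda B_X$ and every sign vector $\chi$ there is $e(x,\chi)\in B_Y$ with $\chi x-e\in L$. We may take $e$ odd in $\chi$. Put
\[
\xi(x)=x\one_{\{x>20\E_\chi|e|\}},\qquad\text{so that}\quad\|x-\xi(x)\|_Y\le20.
\]

Let $x$ be random with finitely many values, and let $U_i=\E\xi_i^r$, $W_i=\E|e_i|^r$. As $r\le\min(p_2,q_2)$, the function $W\mapsto\|W^{1/r}\|_Y^r$ is convex, so $\|W^{1/r}\|_Y\le1$. For $y=\chi x-e$ we have $\E|y_i|^r\ls U_i+W_i$. Lemma \ref{sign} gives
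\begin{equation}\label{snr}
\sum_{U_i>0}\min(1,U_i/W_i)\le C_1n .
\end{equation}

Fix an array $W^0>0$ with $\|(W^0)^{1/r}\|_Y\le1$. Let $\mathcal C$ be the compact convex set of pairs $(\kappa,Z)$ with
\[
0\le\kappa_i\le1,\quad\sum(1-\kappa_i)\le C_1n,\quad Z\ge W^0,\quad\|Z^{1/r}\|_Y^r\le2.
\]
The functions $F_x(\kappa,Z)=\sum_i\xi_i(x)^r\kappa_i^2/Z_i$ are convex and continuous on $\mathcal C$. By \eqref{snr}, every finite average of them is at most $C_1n$ at some point of $\mathcal C$, namely at $\kappa=\one_{\{U\le W\}}$, $Z=W+W^0$. The minimax theorem and compactness yield one pair with $F_x(\kappa,Z)\le C_1n$ for all $x$. Take $S=\{\kappa<1/2\}$ and $\omega=Z^{1/r}$.

\step3 \emph{A pointwise bound.} Apply Lemma \ref{loc} to \eqref{dom}, with the rows as indices and exponents $(q_1,q_2,r)$. This gives numbers $\beta_j$ with $\sum\beta_j\le2$. For fixed $j$ and $y\in[\beta_j,1]$, apply it again to the coordinates of row $j$, with exponents $(p_1,p_2,r)$. We obtain $\gamma_{j,k}(y)\in(0,1]$ with $\sum_k\gamma_{j,k}(y)\le2$ such that, off $S$,
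\[
y^{1/q_1}z^{1/p_1}\lambda_{j,k}\ls y^{1/q_2}z^{1/p_2}+n^{1/r}\omega_{j,k}(yz)^{1/r}\qquad\text{for }\gamma_{j,k}(y)\le z\le1 .
\]
Let $S_j$ be the part of $S$ in row $j$, and let $|S_j|\le k\le N/3$. Among the first $3k$ indices of the row there is one outside $S_j$ at which neither $\omega_j$ nor $\gamma_j(y)$ exceeds its $k$th largest value. From now on, let $\omega_j$ and $\gamma_j(y)$ denote the decreasing rearrangements. Then, apart from $\ls n$ indices,
\begin{equation}\label{pw}
\lambda_{j,3k}\ls M(y,z):=y^{\zeta(0)}z^{\eta(0)}\max\{1,\rho(y,z)\},
\end{equation}
where
\[
\rho(y,z)=n^{1/r}\omega_{j,k}\,y^{1/r-1/q_2}z^{1/r-1/p_2},
\]
for all $y\in[\beta_j,1]$ and $z\in[\gamma_{j,k}(y),1]$. Note that $\gamma_{j,k}(y)\le z_k:=\min(1,2/k)$.

Put $\gamma_{j,k}=\max\{\gamma_{j,k}(\beta_j),\gamma_{j,k}(1)\}$ and $Q=[\beta_j,1]\times[\gamma_{j,k},1]$. Then $\sum_k\gamma_{j,k}\le4$, and \eqref{pw} holds at every point of $Q$ with $y\in\{\beta_j,1\}$ or $z\ge z_k$.

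\step4 \emph{The decomposition.} H\"older's inequality gives $\sum_{j,k}\rho(\beta_j,\gamma_{j,k})^r\ls n$. After discarding $\ls n$ further indices we may assume $\rho(\beta_j,\gamma_{j,k})\le1$. We have
\[
M(y,z)=\max_{0\le\theta\le1}(n^{1/r}\omega_{j,k})^\theta y^{\zeta(\theta)}z^{\eta(\theta)} .
\]
The logarithm of the expression being maximized is affine in $\theta$ and affine in $(\log y,\log z)$. By the minimax theorem,
\[
\min_QM=\max_{0\le\theta\le1}G_\theta,\qquad G_\theta=(n^{1/r}\omega_{j,k})^\theta\beta_j^{\zeta(\theta)_+}\gamma_{j,k}^{\eta(\theta)_+}.
\]
The function $\log G_\theta$ is piecewise affine with corners in $\Theta$. Between $\max\Theta$ and $1$ its slope is $\log\rho(\beta_j,\gamma_{j,k})\le0$. So there is a saddle point $(y_0,z_0,\theta)$ with $\theta\in\Theta$.

If $q_1\le r$ or $q_1\ge q_2$, then $M$ is monotone in $y$, and we may take $y_0\in\{\beta_j,1\}$. If $r<q_1<q_2$ and $\theta\ne\theta_q$, then $\zeta(\theta)\ne0$, which forces $y_0\in\{\beta_j,1\}$. In both cases \eqref{pw} gives $\lambda_{j,3k}\ls G_\theta$.

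Finally let $r<q_1<q_2$ and $\theta=\theta_q\in(0,1)$. Then $\rho(y_0,z_0)=1$, and $M=(n^{1/r}\omega_{j,k})^\theta z^{\eta(\theta)}$ on the curve $\rho=1$. Move from $(y_0,z_0)$ along this curve, with $z$ increasing and hence $y$ nonincreasing, until $z\ge z_k$ or $y=\beta_j$. At the point reached, \eqref{pw} holds. If $\eta(\theta)\le0$, then $M$ has not increased. If $\eta(\theta)>0$, then $z_0=\gamma_{j,k}$, so the point reached has $z\le z_k$. In either case
\[
\lambda_{j,3k}\ls(n^{1/r}\omega_{j,k})^\theta k^{-\eta(\theta)_+}.
\]

Let $\lambda^\theta_{j,k}$ be this last expression in the situation of \eqref{lor}, and $G_\theta$ otherwise. Then $\lambda^\flat\ls\sum_{\theta\in\Theta}\lambda^\theta$ apart from $\ls n$ indices. By \eqref{ab} and H\"older's inequality, $\|\lambda^\theta\|_{(\theta)}\ls n^{\theta/r}$. Hence $\Phi_{Cn}(\lambda^\flat)\ls1$.
\end{proof}

\subsection{Kolmogorov numbers of a critical mixed-norm embedding}

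\begin{prop}\label{crit}
Let $1\le p\le q<2<v<\infty$ and $s\ge J\ge2$. Consider ${\rm id}:\ell_2^J(\ell_p^s)\to\ell_v^J(\ell_q^s)$, and put $E=J^{1/v-1/2}(\log J)^{1/2}$.
\begin{enumerate}
\item[\rm(i)] If $J$ is a large power of $2$ and $n\le sJ/2$, then $d_n({\rm id})\gs E$.
\item[\rm(ii)] Fix $\eps>0$. For $0<\rho\le1$, some subspace of dimension $\ls\rho^{1-\eps}sJ$ approximates the unit ball with error $\ls\rho^{-1/2}E$.
\end{enumerate}
\end{prop}

\begin{proof}
\step1 \emph{Proof of {\rm(i)}.} Enlarging $q$, we may assume $q>1$. Let $N=sJ$. Suppose that a subspace $L$ with $\dim L\le N/2$ has error at most $KJ^{1/v-1/2}$, where $1\le K\le\log J$. The orthogonal projection $P$ onto $L$ satisfies $\sum|P_{il}|^2={\rm tr}\,P\le N/2$.

Let $k\le\sqrt J$ be a power of $2$, and divide the rows into $k$ equal groups. Independently in each group, put a random sign at a uniformly chosen coordinate. The resulting vector $x$ has source norm $\sqrt k$. Choose $e$ with $x-e\in L$ and target norm at most $hJ^{1/v}$, where $h=K\sqrt{k/J}$. Then $\|e\|_v\le hJ^{1/v}$ and $\|e\|_q\le hJ^{1/q}$. We have $\langle x-e,x-Px\rangle=0$ and $\E\langle x,x-Px\rangle\ge k/2$. Also $|\langle e,x\rangle|\le kK(k/J)^{1/2-1/v}\le k/4$ for large $J$. Therefore
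\begin{equation}\label{ePx}
\E|\langle e,Px\rangle|\ge k/4 .
\end{equation}

Put $t=K^{-1}\sqrt{k/J}$, $c=\min(2-v',q'-2)$, and
\[
M_k=\frac1N\sum_{i,l}|P_{il}|^2\min\big(|P_{il}|/t,\ t/|P_{il}|\big)^c .
\]
As $t$ runs through a geometric progression, $\sum_kM_k\ls1$. Write $P=P'+P''$, where $P'$ keeps the entries of modulus greater than $t$. Averaging over the signs for $P'$, and using Rosenthal's inequality in each coordinate for $P''$, we get
\begin{align*}
\E\|P'x\|_{v'}^{v'}&\le\frac kN\sum|P'_{il}|^{v'}\le Jt^{v'}K^2M_k,\\
\E\|P''x\|_{q'}^{q'}&\ls\frac kN\sum|P''_{il}|^{q'}+N\Big(\frac kN\Big)^{q'/2}\le Jt^{q'}\big(K^2M_k+K^{q'}s^{1-q'/2}\big).
\end{align*}
The term $K^{q'}s^{1-q'/2}$ tends to zero as $J\to\infty$. Since $Jht=k$, H\"older's inequality and \eqref{ePx} give $K^2M_k\gs1$. Summing over $k$ yields $K^2\gs\log J$.

\step2 \emph{Reduction of {\rm(ii)}.} We may assume that $p=q$, that $\eps<1/(4v+2)$, and that $\rho$ is small. Let $x$ be in the unit ball. The rows with $J\|x_j\|_q^2\le1/\rho$ can be approximated by zero. Sort the other rows according to
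\begin{equation}\label{range}
\Delta<J\|x_j\|_q^2\le\Delta^2,\qquad\Delta=\rho^{-2^i}\le J,\quad i=0,1,\dots
\end{equation}
For each $\Delta$ and $h>0$ we shall approximate the rows \eqref{range} with error $\ls hJ^{1/v}$, from a fixed subspace of dimension $\ls s(h^{-2}\log\Delta+J\Delta^{\eps-1})$. Taking $h^2=(\rho J)^{-1}(\log\Delta\,\log J)^{1/2}$ and summing over $i$ then proves (ii).

\step3 \emph{Random bins.} Split each row into $A=\lceil\Delta^\eps\rceil$ \emph{classes} of at most $2s/A$ coordinates. Let $\mathcal K$ be the set of powers $k\ge1$ of $2$ in $[J/\Delta^2,4AJ/\Delta]$, so that $|\mathcal K|\ls\log\Delta$. Let $H=\lceil12+8/\eps\rceil$. For each $k\in\mathcal K$ take $H$ separate families of $Ak$ \emph{bins of type $k$}. Put each class into one bin of every family, uniformly and independently. For large $\Delta$, the following two properties hold with positive probability.
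\begin{enumerate}
\item[(a)] Any $u\le k$ classes meet at least $u/2$ bins of type $k$.
\item[(b)] Let $\Gamma$ be a set of bins whose types $k(\gamma)$ satisfy $\sum_{\gamma\in\Gamma}1/k(\gamma)\le1$. Let $N_l$ count the incidences between $\Gamma$ and the classes of row $l$. Then $\sum_lN_l^{2v}\ls J$.
\end{enumerate}
For (a), put $Z=Ak/u\ge A\ge16$. In one family, $u$ given classes occupy at most $u/2$ bins with probability at most $2^uZ^{-u/2}\le Z^{-u/4}$. There are at most $(e\Delta^2Z)^u\le Z^{(2+2/\eps)u}$ sets of $u$ classes. So (a) fails with probability at most $|\mathcal K|\sum_{u\ge1}A^{-u}$, which is small.

For (b), fix $\Gamma$. The $N_l$ are independent and bounded by $AH|\mathcal K|$. Each is a sum of independent indicators with total mean at most $1$, so $\E N_l^{2v}\le C_v$. By Hoeffding's inequality, $\sum_lN_l^{2v}>(C_v+1)J$ has probability at most $\exp(-2J(AH|\mathcal K|)^{-4v})$. There are at most $8HA^2J/\Delta$ bins. Since $\eps(4v+2)<1$ and $J\ge\Delta$, a union bound over all $\Gamma$ succeeds.

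\step4 \emph{The subspace.} Let $\gamma$ be a bin of type $k$ containing $|\gamma|$ classes. For each $\nu\le2s/A$, consider the $\nu$th coordinates of these classes. On them, take the subspace of dimension at most $m_k=\lceil1/(kh^2)\rceil$ that Lemma \ref{pt} provides for $\ell_2\to\ell_{2v}$. The sum of all these subspaces has dimension $\ls s\sum_{k\in\mathcal K}(h^{-2}+k)$, as required.

For a class $c$ in a row $j$ satisfying \eqref{range}, put $t_c=\|x_c\|_q^2+\|x_j\|_q^2/A$. As $q\le2$, we have $\sum t_c\le2$. Let $k_c\in\mathcal K$ be the power of $2$ in $[2/t_c,4/t_c)$. Then $\sum1/k_c\le1$ and $\|x_c\|_q\le2k_c^{-1/2}$. By (a) and Hall's theorem, each such $c$ can be assigned to a bin of type $k_c$ containing it, with no bin used more than twice. Property (b) applies to the set $\Gamma$ of bins used.

In each $\gamma\in\Gamma$, approximate the assigned part of $x$ separately for each $\nu$, and let $e_{\gamma,c}$ be the error on the class $c\in\gamma$. Minkowski's inequality and $\|\cdot\|_2\le\|\cdot\|_q$ give
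\[
\sum_{c\in\gamma}\|e_{\gamma,c}\|_q^{2v}\ls(km_k)^{-v}|\gamma|\le h^{2v}|\gamma|.
\]
Also $\sum_{\Gamma}|\gamma|=\sum_lN_l\ls J$. The total error $e_l$ in row $l$ is a sum of $N_l$ vectors $e_{\gamma,c}$. By the Cauchy--Schwarz inequality,
\[
\sum_l\|e_l\|_q^v\le\Big(\sum_lN_l^{2v}\Big)^{1/2}\Big(\sum_{\gamma,c}\|e_{\gamma,c}\|_q^{2v}\Big)^{1/2}\ls h^vJ.\qedhere
\]
\end{proof}

\section{Proofs of the main results}

It suffices to consider large $n$.

\subsection{Proof of Theorem \ref{kn}}

\step1 \emph{The $B$-case.} By Lemma \ref{dbl} there is $J\sim\log n$ such that the rows $j\ge J$ of $D_\sigma$ have norm $\ls\Phi_n(\sigma)$. On the other rows, apply Proposition \ref{up} to each term of a nearly optimal decomposition. This gives $d_{Cn}(D_\sigma)\ls\Phi_n(\sigma)$. Proposition \ref{low} and Lemma \ref{dbl} give $\Phi_{Cn}(\sigma)\ls d_n(D_\sigma)$. Since $\Phi_{Cn}(\sigma)\sim\Phi_n(\sigma)$, part (i) follows from \eqref{disc}.

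\step2 \emph{Preparations for the $F$-case.} Call a union of cells a \emph{transversal} if it contains at most one cell $(j,m)$ for each $m$. The cubes belonging to a transversal are disjoint. So on a transversal the norm of $f_{p,q}$ is uniformly equivalent to that of $\ell_p$.

Form $\Phi_n$ with $q_i=p_i$; then (E1) and (E2) fail. Now $\|\cdot\|_{(\theta)}$ is the quasi-norm of $\ell_{1/a(\theta)}$, and $\Theta$ has at most two elements. Put
\[
\varphi_n(t)=\min\Big\{\frac1n,\ \min_{\theta\in\Theta}\,(n^{-\theta/r}t)^{1/a(\theta)}\Big\},
\]
where $t^{1/0}$ means $0$ for $t\le1$ and $\infty$ for $t>1$. The definitions give
\begin{equation}\label{orl}
\begin{gathered}
\sum_i\varphi_n(\lambda_i/\eps)\le1\ \Longrightarrow\ \Phi_n(\lambda)\le2\eps,\\
\Phi_n(\lambda)<\eps/2\ \Longrightarrow\ \sum_i\varphi_n(\lambda_i/\eps)\le3 .
\end{gathered}
\end{equation}
Let $\psi_m(j)=2^{jd}\varphi_n(2^{-j\delta}/(\eps w(m)))$. As a function of $j$, it is a minimum of geometric sequences with ratios $2^d$ and $2^{d-\delta/a(\theta)}$, cut off to zero from some point on if $a(0)=0$. By \eqref{comp} it tends to zero. No ratio equals $1$, because $\delta>da(0)$ and $\delta\ne d\theta_p/p_2$. If $j(m)$ is a point of maximum, it follows that
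\begin{equation}\label{peak}
\psi_m(j(m)+l)\ls2^{-c|l|}\psi_m(j(m)),\qquad l\ge-j(m).
\end{equation}
For $l\in\mathbb Z$, let $T_l$ be the transversal formed by the cells $(j(m)+l,m)$.

\step3 \emph{The upper estimate.} Take $\eps=3\Phi_n(\sigma)$, so that $\sum_{j,m}\psi_m(j)\le3$. Sort the cells by the term attaining the minimum in $\varphi_n$. The term $1/n$ accounts for $\ls n$ indices.

If $a(\theta)>0$, then by \eqref{peak} the part of $T_l$ belonging to $\theta$ has $\|\cdot\|_{(\theta)}\ls\eps n^{\theta/r}2^{-c|l|a(\theta)}$. For $\theta=0$ the sum of these norms is $\ls\eps$. For $\theta>0$, Proposition \ref{up} with one row gives $d_N(D_\lambda)\ls N^{-\theta/r}\|\lambda\|_{(\theta)}$ for all $N\ge1$. Use $N_l=\lceil n2^{-c'|l|}\rceil$ on $T_l$, with $c'>0$ small. Then $\sum(N_l-1)\ls n$, and the sum of the errors is $\ls\eps$.

If $a(0)=0$, the cells belonging to $\theta=0$ have entries at most $\eps$. Those with entries in $(2^{-(l+1)\delta}\eps,2^{-l\delta}\eps]$ form a transversal, so this part has norm $\ls\eps$. Altogether $d_{Cn}\ls\Phi_n(\sigma)$.

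\step4 \emph{The lower estimate.} Take $\eps=\Phi_n(\sigma)/3$. By \eqref{orl} and \eqref{peak}, $\sum_m\psi_m(j(m))\gs1$. Let $\lambda$ be the decreasing rearrangement, as one row, of the entries on $T_l$, where $l\ge2$. A cell of size $M$ contributes at least $\lfloor M/3\rfloor$ entries to $\lambda^\flat$. With $C$ from Proposition \ref{low} we have $\varphi_{Cn}\gs\varphi_n$, and so
\[
\sum_k\varphi_{Cn}(2^{l\delta}\lambda^\flat_k/\eps)\gs2^{ld}\sum_m\psi_m(j(m))\gs2^{ld}.
\]
For a large constant $l$ the left side exceeds $3$. Then \eqref{orl} gives $\Phi_{Cn}(\lambda^\flat)\gs\eps$, and Proposition \ref{low} gives $d_n\gs d_n(D_\lambda)\gs\eps$. Together with Lemma \ref{dbl} this proves (ii).\qed

\subsection{Proof of Theorem \ref{gn}}

By \eqref{comp}, the finite truncations of $\sigma$ converge in $\|\cdot\|_{(0)}$. This norm is the same for the dual quadruple. Finite-dimensional duality therefore gives
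\[
c_n(D_\sigma:X\to Y)=d_n\big(D_\sigma:\ell_{q_2'}(\ell_{p_2'})\to\ell_{q_1'}(\ell_{p_1'})\big).
\]
Conditions (E1$'$) and (E2$'$) are (E1) and (E2) for the dual quadruple, so (i) follows from Step 1 above. Steps 2--4 use only subadditivity, the ideal property, and estimates for diagonal operators between $\ell_p$-spaces on transversals. These estimates dualize in the same way, which proves (ii).\qed

\subsection{Proof of Theorem \ref{pol}}\label{eval}

Put $\mu=\alpha/d$. Then $\sigma_{j,k}\sim\max(k,2^{jd})^{-\mu}$, and $\mu>a(0)$ by \eqref{comp}. Logarithms are to base $2$. Take $J=\lceil C\log n\rceil$ with $C$ so large that the rows $j\ge J$ contribute $\ls E:=n^{-\theta/r}J^{b(\theta)}$.

Assigning the block $2^g\le k<2^{g+1}$, $j<J$, of the array $k^{-\mu}$ to $t\in\Theta$ has cost of order
\[
K_g(t)=n^{-t/r}J^{b(t)}2^{g(a(t)-\mu)} .
\]
For real $g\ge0$, the function $\log K_g$ is convex and piecewise affine on $[0,\infty)$, with corners only in $\Theta$, and $K_g(\theta)=E$. Using one-sided derivatives, put
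\[
g_-=\frac{r^{-1}\log n-b'(\theta+)\log J}{a'(\theta+)},\qquad
g_+=\frac{r^{-1}\log n-b'(\theta-)\log J}{a'(\theta-)}.
\]
Then $\log(n/J)\le g_-\le g_+$, and $\theta$ minimizes $K_g$ for $g_-\le g\le g_+$. The length $G=g_+-g_-$ is $0$ in case (i), of order $\log n$ in case (ii), and of order $\log\log n$ in cases (iii) and (iv). Let $\gamma=\theta/p_2$ in the situation of \eqref{lor}, and $\gamma=\mu$ otherwise; the two values agree if $\theta=\theta_p$. We must show that $\Phi_n(\sigma)\sim(1+G)^\gamma E$.

\step1 \emph{The upper estimate.} Assign the blocks $g\ge g_+$ to the largest $t\in\Theta$ below $\theta$. Since $K_{g_+}(t)=E$, their costs decrease geometrically from $E$. In the same way assign the blocks $g<g_-$ to the smallest $t\in\Theta$ above $\theta$. If there is no such $t$, then $2^{g_-}=n/J$, and we declare these at most $2n$ indices exceptional. The remaining blocks are assigned to $\theta$, at cost $\ls(1+G)^\gamma E$. Lemma \ref{dbl} finishes this step.

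\step2 \emph{The lower estimate.} Take a nearly optimal decomposition $(\lambda^t)$. By averaging, some row $j<(\log n)/(2d)$ has $\ls n/J$ exceptional indices and inner quasi-norms $\ls J^{-b(t)}\|\lambda^t\|_{(t)}$ for all $t\in\Theta$. In this row $\sigma_{j,k}\sim k^{-\mu}$ for $k\ge\sqrt n$. So for each integer $g\ge g_-+C$ there is $t(g)\in\Theta$ with $\lambda^{t(g)}_{j,k}\gs2^{-g\mu}$ on at least a sixth of the $g$th block. In particular $K_g(t(g))\ls\Phi_n(\sigma)$.

The choice $g=g_-+O(1)$ gives $\Phi_n(\sigma)\gs E$, which settles case (i). In the other cases let $g$ run through the middle third of $[g_-,g_+]$. There $K_g(t)\ge2^{cG}E$ for all $t\in\Theta\setminus\{\theta\}$. So either $\Phi_n(\sigma)\gs2^{cG}E$, or $t(g)=\theta$ for all these $g$. In the second case, summing over these blocks in the inner quasi-norm gives $\Phi_n(\sigma)\gs G^\gamma E$.\qed

\subsection{Proof of Theorem \ref{exc}}

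Again put $\mu=\alpha/d$. For the lower estimate, let $J\sim\log n$ be a power of $2$ with $2^{Jd}\le\sqrt n$, and let $s=\lceil2n/J\rceil$. Then $\sigma_{j,k}\gs s^{-\mu}$ for $j<J$ and $k\le s$. Proposition \ref{crit}(i) gives
\[
d_n\gs s^{-\mu}J^{1/q_2-1/2}(\log J)^{1/2},
\]
which is the stated order.

For the upper estimate, take $J\sim\log n$ so large that the rows $j\ge J$ are negligible, and let $s=\lceil n/J\rceil$. The part $k\le s$ has rank $\ls n$. Fix $0<\eps<\min(1/2,\mu-1/2)$. On the block $2^gs<k\le2^{g+1}s$, $g\ge0$, apply Proposition \ref{crit}(ii) with $\rho=2^{-g(1+2\eps)}$. The dimension is $\ls n2^{-g(\eps-2\eps^2)}$, and the error is
\[
\ls2^{-g(\mu-1/2-\eps)}s^{-\mu}J^{1/q_2-1/2}(\log J)^{1/2}.
\]
Both are summable over $g$, which proves the first equivalence.

Finally, the computation of $\Phi_n(\sigma)$ in Subsection \ref{eval} applies unchanged, with $r=2$, $\Theta=\{0,1\}$ and $\theta=2\mu>1$. It gives $\Phi_n(\sigma)\sim n^{-\mu}(\log n)^{\mu+1/q_2-1/2}$.\qed

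\end{document}
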